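\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{a4wide}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tq}{\tilde q}
\newcommand{\tu}{\tilde u}

\begin{document}
\title{Recovering a smooth potential in the parabolic equation from final time data: corners in place of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a space-dependent potential in the heat equation from one final state, with no monotonicity condition, no smallness condition and an arbitrary final time. The source and the boundary input are analytic, or of Gevrey order $3/2$, in time near the final time, and the final state has no degenerate zeros. We prove that this state determines a potential which is smooth up to the boundary, together with the unknown initial state, in each of three situations: the domain has a straight corner or edge whose angle is an irrational multiple of $\pi$; the final state is singular at a straight corner or edge of any angle; or the source has a stationary jump. In the first two situations the source must be smooth and the boundary value nonzero at that point. The main tool is a strong unique continuation theorem: two bounded potentials with the same final state coincide if they agree to infinite order at one interior point. If the initial state is known and the final state has no zeros, we obtain conditional stability with every H\"older exponent below one, under a bound on sufficiently many derivatives of the potential. This yields a generalization error estimate for neural network reconstructions. Examples show that uniqueness can fail when none of the three situations occurs.
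\end{abstract}

\noindent{\bf AMS subject classifications:} 35R30, 35K20, 35B60, 65N15.\\

\noindent{\bf Keywords:} inverse potential problem, final time data, corners, strong unique continuation, conditional stability, generalization error estimates.

\section{Introduction.}
\subsection{Mathematical model.}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain and let $T>0$. We consider real-valued solutions of
\begin{equation}\label{model}
\begin{cases}
(\partial_t-\Delta+q(x))u=F(x,t), & (x,t)\in\Omega_T=\Omega\times(0,T],\\
u(x,t)=b(x,t), & (x,t)\in\partial\Omega\times(0,T],\\
u(x,0)=u_0(x), & x\in\Omega,
\end{cases}
\end{equation}
with $q,u_0\in L^\infty(\Omega)$. The inputs $F$ and $b$ are known, and the potential $q$ is to be found from
\begin{equation}\label{data}
\varphi(x):=u(x,T),\qquad x\in\Omega .
\end{equation}

Zhang and Zhang \cite{ZZ} prove uniqueness for this problem and estimate the error of a neural network reconstruction. They work on a smooth domain, under sign conditions which force $u>0$ and $\partial_tu\ge0$, and they suggest on numerical grounds that these conditions can be weakened. Their computations have two features that their theory does not use. The domains are squares and a cube, and the $\tanh$ networks produce potentials which are smooth up to the corners. We show that a corner, combined with smoothness of the potential, can replace the sign conditions.

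Suppose that the inputs are analytic in time, or more generally satisfy Assumption \ref{as1}, and that $\varphi$ and $\nabla\varphi$ have no common zero in $\Omega$. Our main result, Theorem \ref{unique}, states that $\varphi$ determines both $q\in C^\infty(\overline\Omega)$ and $u_0\in L^\infty(\Omega)$ if there is one point $x_0$ of one of the following kinds:
\begin{enumerate}[(A)]
\item a point of a straight corner or edge whose angle is an irrational multiple of $\pi$;
\item a point of a straight corner or edge, of any angle, at which $\varphi$ has no Taylor expansion;
\item an interior point where the source has a stationary jump across a smooth hypersurface.
\end{enumerate}
In (A) and (B) we require that $F$ be smooth near $x_0$ and that $b(x_0,T)\ne0$. Nothing is assumed about the size of $T$, or about the size and sign of $q$.

For example, take a cube with no source and with boundary temperature $1$. Then one snapshot, taken at any positive time, determines every positive smooth potential and every bounded nonnegative initial temperature. This cooling experiment is excluded by the sign conditions of \cite{ZZ}.

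The proof has two parts. First, at $x_0$ the final state cannot be compatible with two different smooth potentials unless their difference vanishes there to infinite order. Second, this vanishing spreads over the domain (Theorem \ref{rigid}). The second part holds for bounded potentials, and it also shows that two potentials with the same final state either coincide or differ almost everywhere.

Both parts can be made quantitative. Suppose in addition that $u_0$ is known and that $\varphi$ has no zero in $\overline\Omega$. For every $\gamma<1$, Theorem \ref{stab} then gives
\[
\|\tq-q\|_{L^2(\Omega)}\le C\|\tu(\cdot,T)-\varphi\|_{L^2(\Omega)}^{\gamma}
\]
for all smooth potentials $\tq$ which obey a bound on sufficiently many derivatives. Here $\tu$ is the solution with potential $\tq$. Theorem \ref{gen} is the resulting error estimate for neural networks.

\subsection{Literature.}

Rundell \cite{Rundell} gave an early treatment of \eqref{model}--\eqref{data}. Global uniqueness under positivity and monotonicity in time goes back to Isakov \cite{Isakov} and Prilepko and Kostin \cite{PK}; see \cite{ZZZ,ZZ} for recent versions. These arguments rest on the maximum principle. Choulli and Yamamoto \cite{CY96,CY97} obtain results which are local in the potential, for generic values of a parameter or under further restrictions on the data. Lin and Lin \cite{LL} recover a diffusivity from one final state by designing a rapidly growing input.

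The method of Bukhgeim and Klibanov \cite{BK} avoids monotonicity, but uses additional observations over a time interval; see Yamamoto and Zou \cite{YZ} and Imanuvilov and Yamamoto \cite{IY}. The results closest to ours are those of Choulli and Yamamoto \cite{CY08} and Cristofol and Kawano \cite{CK}. They determine the potential from one state, without knowing $u_0$, provided that the potential is already known on an open set. Cristofol and Kawano ask whether this prior knowledge can be dropped, and observe that in general it cannot \cite[Section 5]{CK}. Theorem \ref{rigid} replaces the open set by a set of positive measure, or by infinite order agreement at one point. Theorem \ref{unique} requires no value of the potential to be known. We are not aware of an earlier use of corners in this problem.

Several of our tools have precedents. The recursion for the time derivatives at $t=T$ and the compactness-uniqueness argument are used in \cite{CK}. Convexified Carleman weights are classical \cite{Hormander,KT}, and Carleman estimates with shifted exponents are iterated for products of elliptic operators in \cite{CoK}. The passage from a set of positive measure to a zero of infinite order follows de Figueiredo and Gossez \cite{dFG}. The idea that a corner prevents a perturbation from being invisible comes from scattering theory \cite{BPS,EH}. The derivation of generalization errors from conditional stability follows \cite{MM,ZZ}.

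\subsection{Outline.}

Section \ref{sec2} collects estimates for the direct problem and a Carleman estimate. Section \ref{sec3} proves unique continuation and the uniqueness theorem. Section \ref{sec4} contains the stability and generalization error estimates. Section \ref{sec5} gives applications and counterexamples.

\section{Preliminaries.}\label{sec2}

An unlabelled norm is an $L^2$ norm over the whole domain. When a point $x_0\in\overline\Omega$ is fixed, we take it as the origin and write $B_r=\{x\in\Omega:|x|<r\}$. We regard $b$ as extended to $\overline\Omega\times[0,T]$. The following assumption is in force throughout.

\begin{assumption}\label{as1}
We have $b\in C^\infty(\overline\Omega\times[0,T])$ and $F\in C^\infty([0,T];L^\infty(\Omega))$. There are $t_0\in(0,T)$ and $A_*>0$ such that
\[
\|\partial_t^kF(\cdot,t)\|_{L^\infty(\Omega)}+\|\partial_t^kb(\cdot,t)\|_{C^2(\overline\Omega)}\le A_*^{k+1}(k!)^{3/2},\qquad k\ge0,\quad t_0\le t\le T.
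\]
\end{assumption}

\subsection{Time derivatives at the final time.}

Let $\tu$ solve \eqref{model} with the same inputs and with $(\tq,\tu_0)$ in place of $(q,u_0)$. Then $v=\tu-u$ and $p=q-\tq$ satisfy
\begin{equation}\label{lin}
(\partial_t-L)v=p(x)u\ \text{ in }\Omega_T,\qquad v=0\ \text{ on }\partial\Omega\times(0,T],\qquad L:=\Delta-\tq .
\end{equation}
We also consider \eqref{lin} as a linear problem with an arbitrary $p\in L^2(\Omega)$. Denote by $\varphi_k,v_k,F_k,b_k$ the $k$-th time derivatives of $u,v,F,b$ at $t=T$. Thus $\varphi_0=\varphi$ and $v_0=v(\cdot,T)$.

\begin{lemma}\label{time}
Let $q,\tq,u_0$ be bounded by $M$. There is $A\ge1$, depending only on $M$, $\Omega$, $T$ and the inputs, such that the following hold with $A_k:=A^{k+1}(k!)^{3/2}$.
\begin{enumerate}[(i)]
\item $\varphi_k\in C(\overline\Omega)\cap C^1(\Omega)$, $\varphi_k-b_k\in H^1_0(\Omega)$, $\|\varphi_k\|_{L^\infty}\le A_k$, and
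\begin{equation}\label{recu}
\Delta\varphi_k=\varphi_{k+1}+q\varphi_k-F_k .
\end{equation}
\item If $v$ solves \eqref{lin} with $p,v(\cdot,0)\in L^2(\Omega)$, then $v_k\in H_0^1(\Omega)$,
\begin{equation}\label{recv}
v_{k+1}=Lv_k+p\varphi_k,\qquad \|v_k\|_{H^1}\le A_k\big(\|p\|+\|v(\cdot,0)\|\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=-\Delta+q$ with the Dirichlet condition. The function $U=u-b$ solves $U'+HU=f$, where $f=F-(\partial_t-\Delta+q)b$. For $t>t_0$, Duhamel's formula gives
\begin{align*}
U^{(k)}(t)={}&(-H)^ke^{-(t-t_0)H}U(t_0)+\sum_{j<k}(-H)^je^{-(t-t_0)H}f^{(k-1-j)}(t_0)\\
&+\int_{t_0}^te^{-(t-s)H}f^{(k)}(s)\,ds .
\end{align*}
The kernel of $e^{-sH}$ is dominated by $e^{Ms}$ times the Gaussian kernel. With the spectral theorem this gives $\|H^je^{-sH}\|_{L^2\to L^\infty}\le C^{j+1}j!$ for $(T-t_0)/2\le s\le T$. Hence $\|\partial_t^ku(\cdot,t)\|_{L^\infty}\le A_k$ on $[t_1,T]$, where $t_1=(t_0+T)/2$. Since $H$ is closed, we may differentiate the equation and obtain \eqref{recu}. As $\Delta\varphi_k$ is bounded, the stated continuity follows from \cite[Chapter 8]{GT}.

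The same formula, applied to $v$ in $L^2(\Omega)$ on $[t_1,T]$, gives the recursion in \eqref{recv} and the bound for $\|v_k\|$. Testing the recursion with $v_k$ and enlarging $A$ gives the $H^1$ bound.
\end{proof}

\subsection{A Carleman estimate.}

A \emph{wedge} of angle $\alpha\in(0,2\pi)$ is a set $W=S\times\R^{d-2}$, where $S=\{0<\vartheta<\alpha\}$ is a plane sector with polar coordinates $(\varrho,\vartheta)$. We write $z$ for the variable in $\R^{d-2}$ and $E=\{\varrho=0\}$ for the edge. A point $x_0\in\partial\Omega$ is an \emph{edge point} if, after a rigid motion taking $x_0$ to $0$, the domain coincides with a wedge near $0$. For $d=2$ this is a vertex with straight sides.

Put $\rho(r)=re^{-r}$, which increases on $(0,1)$, and write $\rho$ for $\rho(|x|)$.

\begin{lemma}\label{carl}
Let $W$ be a wedge or $\R^d$. Let $f\in H^1_0(W)$ have compact support in $\{0<|x|\le1/4\}$, with $\Delta f\in L^2(W)$. Then, with $C_0=C_0(d)$,
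\[
\tau^{3/2}\|\rho^{-\tau}f\|+\tau^{1/2}\|\rho^{1-\tau}\nabla f\|\le C_0\|\rho^{3/2-\tau}\Delta f\|,\qquad\tau\ge3/2 .
\]
\end{lemma}

\begin{proof}
Put $r=|x|=e^{-s}$ and $f=r^{1-d/2}g$. Then $r^2\Delta f=r^{1-d/2}(\partial_s^2+\Delta'-(d-2)^2/4)g$, where $\Delta'$ is the Dirichlet Laplacian on the spherical cross-section of $W$. Expand $g$ in eigenfunctions of $\Delta'$. Each coefficient, again called $g$, is a compactly supported $H^2$ function of $s$, and the operator acts on it as $\partial_s^2-\mu^2$ with $\mu\ge0$.

Let $\beta=\tau-1/2\ge1$ and $h=\beta(s+e^{-s})$. Then $e^h=\rho^{-\beta}$, $3\beta/4\le h'\le\beta$ on the support, and $h''=h''''=\beta r$. For $G=e^hg$ we have
\[
e^h(g''-\mu^2g)=P_1G+P_2G,\qquad P_1=\partial_s^2+h'^2-\mu^2,\qquad P_2=-2h'\partial_s-h'' .
\]
Integration by parts gives
\[
2\int P_1G\,P_2G=\int 4h''G'^2+(4h'^2h''-h'''')G^2\ge\int r(4\beta G'^2+\beta^3G^2).
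\]
Moreover,
\[
\beta\mu^2\int rG^2=\beta\int rG(G''+h'^2G-P_1G)\le2\beta^3\int rG^2+\beta\|rG\|\,\|P_1G\| .
\]
Since $e^hg'=G'-h'G$, it follows that
\[
\int re^{2h}(\beta^3g^2+\beta g'^2+\beta\mu^2g^2)\,ds\le C\int e^{2h}(g''-\mu^2g)^2\,ds
\]
with an absolute constant. Summing over the eigenfunctions, we get
\[
\int\rho^{-2\beta}\big(\beta^3r^{-1}f^2+\beta r|\nabla f|^2\big)dx\le C\int\rho^{-2\beta}r^2|\Delta f|^2dx .
\]
This is the claim, because $r$ and $\rho$ are comparable.
\end{proof}

\subsection{Expansions at an edge.}

We write $f^r(x)=f(rx)$. Let $\mathcal X=C^\infty(\overline W\setminus E)$, with uniform convergence of every derivative on compact sets. Put $\Lambda=\mathbb N_0+(\pi/\alpha)\mathbb N_0$, which is a discrete set.

\begin{lemma}\label{edge}
Let $0$ be an edge point, let $q\in C^\infty(\overline\Omega)$, and let $F$ be smooth up to the boundary near $\{0\}\times[0,T]$.
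\begin{enumerate}[(i)]
\item Each $\varphi_k^r$ stays bounded in $\mathcal X$ as $r\to0$, and $\varphi^r\to\varphi(0)$ in $\mathcal X$. The bound for a given seminorm depends on $(q,u_0)$ only through $\|u_0\|_{L^\infty}$ and one $C^m$ norm of $q$.
\item There are functions $U_{k,\mu}$, $\mu\in\Lambda$, each a finite sum of terms
\begin{equation}\label{terms}
z^\beta\varrho^\nu(\log\varrho)^l\Theta(\vartheta),\qquad|\beta|+\nu=\mu,\quad\nu\in\Lambda,\quad l\in\mathbb N_0,\quad\Theta\in C^\infty[0,\alpha],
\end{equation}
in which every term with $\nu=0$ is a constant multiple of $z^\beta$, with the following property. For each $s\ge0$, the remainder $R=\varphi_k-\sum_{\mu\le s}U_{k,\mu}$ satisfies $R=O(|x|^s)$, and $R^r=O(r^{s+\epsilon})$ in $\mathcal X$ for some $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions $\varphi_k^r$ are bounded, equal $b_k^r$ on the faces, and satisfy
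\[
\Delta\varphi_k^r=r^2(\varphi_{k+1}^r+q^r\varphi_k^r-F_k^r).
\]
Apply the local $W^{2,p}$ and Schauder estimates up to a flat boundary \cite{GT}, on shrinking compact sets and for all $k$ together. This gives the bounds. The convergence then follows from the continuity of $\varphi$.

(ii) Put $w_k=\varphi_k-b_k$. Near $0$, the function $\Delta w_k-w_{k+1}-qw_k$ is smooth. If $w\in H_0^1(W)$ has bounded support and $\Delta w\in L^2(W)$, difference quotients show that $\partial_zw\in H^1_0(W)$. By induction on $|\beta|$, for all $k$ together, every $\partial_z^\beta w_k$ is in $H^1$ near $0$ and vanishes on the faces. These functions therefore depend smoothly on $z$, with values in $H^1$ of a small sector.

The Laplacian $\Delta_\perp$ in the variables of $S$ maps each $\partial_z^\beta w_k$ to a finite combination of functions of the same family, with smooth coefficients, plus a smooth function. In particular $\Delta_\perp\partial_z^\beta w_k$ is uniformly in $L^2$ on the two-dimensional slices. Hence every $\partial_z^\beta w_k$ is bounded near $0$ \cite[Theorem 8.15]{GT}.

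We use the following form of Kondrat'ev's theorem \cite{Kon}, \cite[Chapter 2]{NP}. If $w\in H^1_0(S)$ has bounded support, $s>0$, $s\alpha/\pi\notin\mathbb N$ and $\varrho^{1-s}\Delta_\perp w\in L^2(S)$, then
\[
w=\sum_{1\le n<s\alpha/\pi}c_n\varrho^{n\pi/\alpha}\sin(n\pi\vartheta/\alpha)+O(\varrho^s)\qquad(\varrho\to0).
\]
After a cutoff, it shows that each $\partial_z^\beta w_k(\cdot,0)$ is $O(\varrho^{1/4})$.

Suppose that each function $w$ of this family is a finite sum of terms $\varrho^\nu(\log\varrho)^l\Theta(\vartheta)$, with $0<\nu\in\Lambda$, plus $O(\varrho^s)$. Then $\Delta_\perp w$ has the same form, with $\nu=0$ allowed. Each such term is the Laplacian of a finite sum of terms $\varrho^{\nu+2}(\log\varrho)^i\Theta_i(\vartheta)$ with $\Theta_i(0)=\Theta_i(\alpha)=0$. Indeed, with $t=\log\varrho$ and $a=\nu+2$, we must solve an equation for $(\partial_t+a)^2+\partial_\vartheta^2$ among polynomials in $t$. On the Dirichlet kernel of $a^2+\partial_\vartheta^2$ this operator is $\partial_t(\partial_t+2a)$, which is onto. On the orthogonal complement it is an invertible operator plus a commuting nilpotent one.

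Subtract these solutions, cut off, and apply Kondrat'ev's theorem with an exponent in $(s+1,s+2)$. The remainder improves to $O(\varrho^{s+1})$. So the expansions hold to every order.

Taylor's formula in $z$, together with the Taylor series of $b_k$, now defines the $U_{k,\mu}$ and gives $R=O(|x|^s)$ for every $s$. Finally, consider the remainder of order $2s+2$. After scaling it is $O(r^{2s+2})$ on compact sets and is bounded in $\mathcal X$. By interpolation it is $O(r^{s+1})$ in $\mathcal X$. The terms with $s<\mu\le2s+2$ are $O(r^{s+\epsilon})$ in $\mathcal X$.
\end{proof}

\section{Uniqueness.}\label{sec3}

\subsection{Unique continuation for the inverse source problem.}

Fix $u$, $M$ and $A$ as in Lemma \ref{time}. We call $(\tq,p,(v_k)_{k\ge1})$ a \emph{chain} if $\|\tq\|_{L^\infty}\le M$, $\|p\|\le1$, and
\begin{equation}\label{chain}
v_k\in H^1_0(\Omega),\qquad\|v_k\|_{H^1}\le A_k,\qquad\Delta v_k=v_{k+1}+\tq v_k-p\varphi_k,\qquad k\ge1 .
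\end{equation}
Every solution of \eqref{lin} gives a chain once $p$ and $v$ are divided by a constant. It satisfies in addition $v_1=\varphi p+Lv_0$.

To recover $p$ from $v_1$ near a point $x_0$, we use the inequality
\begin{equation}\label{hardy}
\|g\|\le C_1\|\nabla(\varphi g)\|\quad\text{for all $g\in L^2(\Omega)$ vanishing outside $B_{r_0}$ with }\varphi g\in H_0^1(\Omega).
\end{equation}
If $\varphi(x_0)\ne0$, this holds for small $r_0$ by Poincar\'e's inequality. It also holds if $x_0\in\Omega$, $\varphi(x_0)=0$ and $\nabla\varphi(x_0)\ne0$. In that case choose coordinates so that, near $x_0$, $|\varphi|$ is comparable to $|x_d-\psi(x')|$ for a $C^1$ function $\psi$. Since $g\in L^2$, on almost every vertical line $\varphi g$ vanishes at $x_d=\psi(x')$, and Hardy's inequality on these lines gives \eqref{hardy}.

The next lemma is stated for sequences, so that it also serves for stability. Given $r_n\to0$, we call a sequence of numbers \emph{negligible} if it is $O(r_n^N)$ for every $N$.

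\begin{lemma}\label{key}
Let $r_0\le1/4$. Suppose that $B_{r_0}$ is a full ball, or the part of a ball in a wedge whose edge passes through the centre, and that \eqref{hardy} holds. There is $R\in(0,r_0/2)$, depending only on $r_0,C_1,M,A,d$, with the following property. Let $r_n\to0$, and consider a sequence of chains such that, with the index $n$ omitted,
\[
v_1=\varphi(p-e)\ \text{ in }B_{r_0},\qquad\|e\|_{L^2(B_{r_0})}+\|p\|_{L^2(B_{4r_n})}\ \text{ is negligible}.
\]
Then $v_1\to0$ in $L^2(B_{R/2})$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\|v_k\|_{H^1(B_{2r_n})}$ is negligible for each $k\ge1$.}
The norm $\|v_1\|_{L^2(B_{4r_n})}$ is negligible. Suppose that $\|v_k\|_{L^2(B_{ar_n})}$ is negligible, with $2<a\le4$, and let $2<a''<a'<a$. Since $\|\Delta v_k\|$ is bounded, Caccioppoli's inequality shows that $\|v_k\|_{H^1(B_{a'r_n})}$ is negligible. Let $\chi$ be a cutoff equal to $1$ for $|x|\le a''r_n$ and to $0$ for $|x|\ge a'r_n$. By \eqref{chain},
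\[
\|\chi v_{k+1}\|^2=-\int\nabla(\chi^2v_{k+1})\cdot\nabla v_k+\int\chi^2v_{k+1}(p\varphi_k-\tq v_k).
\]
This is negligible, because $\|v_{k+1}\|_{H^1}\le A_{k+1}$. The claim follows by induction.

\emph{Step 2: a finite sequence of Carleman estimates.}
Let $\zeta$ be a cutoff supported in $\{r_n\le|x|\le2R\}$ and equal to $1$ on $\{2r_n\le|x|\le R\}$. Its outer part is independent of $n$, and its inner part is a rescaling of a fixed function. Fix $K\ge2$, and put
\[
\tau_k=\tfrac32(K+1-k),\qquad a_k=\|\rho^{-\tau_k}\zeta v_k\|,\qquad P=\|\rho^{-\tau_2}\zeta p\|,
\]
\[
X_k=\tau_k^{3/2}a_k+\tau_k^{1/2}\|\rho^{1-\tau_k}\nabla(\zeta v_k)\| .
\]
Below, $o(1)$ refers to $n\to\infty$ with $K$ fixed, and $C_R$ is independent of $K$ and $n$.

Apply Lemma \ref{carl} to $\zeta v_k$ with $\tau=\tau_k$, for $1\le k\le K$. The weight on the right is $\rho^{-\tau_{k+1}}$. If $C_0M(2R)^{3/2}\le1/2$, the term $\tq v_k$ can be absorbed. The commutator $[\Delta,\zeta]v_k$ contributes $o(1)$ on the inner annulus, by Step 1. On the outer annulus we use $\|v_k\|_{H^1}\le A_k$. Hence
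\begin{equation}\label{onestep}
X_k\le2C_0\Big(a_{k+1}+A_k(2R)^{3(k-1)/2}P+C_RA_k\,\rho(R)^{-3(K-k)/2}\Big)+o(1).
\end{equation}
Next apply \eqref{hardy} to $g=\rho^{-\tau_2}\zeta(p-e)$. Since $\tau_2=\tau_1-3/2$ and $|\nabla\rho|\le1$, we obtain
\begin{equation}\label{Pbound}
P\le C_1\|\nabla(\rho^{3/2-\tau_1}\zeta v_1)\|+o(1)\le C_1(2R)^{1/2}X_1+o(1).
\end{equation}

\emph{Step 3: iteration.}
We have $a_k\le(K+1-k)^{-3/2}X_k$ for $k\le K$. Also $a_{K+1}\le A_{K+1}$, because $\tau_{K+1}=0$. Substituting \eqref{onestep} into itself gives
\[
X_1\le c_KA_{K+1}+\sum_{k=1}^Kc_kA_k\Big((2R)^{3(k-1)/2}P+C_R\,\rho(R)^{-3(K-k)/2}\Big)+o(1),
\]
where $c_k=(2C_0)^k\big((K-k)!/(K-1)!\big)^{3/2}$. The factorials gained here compensate for the growth of $A_k$. Indeed,
\[
\frac{(k+1)!\,(K-k)!}{(K-1)!}=k(k+1)\binom{K-1}{k-1}^{-1}\le k(k+1),
\]
so $c_kA_k\le c_kA_{k+1}\le C_2^k$, with $C_2$ depending only on $C_0$ and $A$.

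Now fix $R$ so small that, in addition, $C_2(2R)^{3/2}\le1/2$ and $2C_1C_2(2R)^{1/2}\le1/2$. The coefficient of $P$ is then at most $2C_2$, and this term is absorbed by \eqref{Pbound}. Since $C_2\le\rho(R)^{-3/2}$, we get
\[
\limsup_{n\to\infty}X_1\le C_RK\rho(R)^{-3K/2}.
\]
On the other hand, $X_1\ge a_1\ge\rho(R/2)^{-3K/2}\|\zeta v_1\|_{L^2(B_{R/2})}$. Together with Step 1, this gives
\[
\limsup_{n\to\infty}\|v_1\|_{L^2(B_{R/2})}\le C_RK\big(\rho(R/2)/\rho(R)\big)^{3K/2}.
\]
Let $K\to\infty$.
\end{proof}

\begin{theorem}\label{rigid}
Let Assumption \ref{as1} hold, and let $q,\tq,u_0,\tu_0\in L^\infty(\Omega)$. Let $\omega\subset\Omega$ be a connected open set on which $\tu(\cdot,T)=\varphi$ and $|\varphi|+|\nabla\varphi|>0$. Then $\tq=q$ almost everywhere in $\omega$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\|q-\tq\|_{L^2(B_r)}=O(r^N)$ as $r\to0$, for every $N$. Here the centre $x_0$ either lies in $\omega$, or is an edge point with $b(x_0,T)\ne0$ and $B_{r_0}\subset\omega$ for some $r_0>0$.
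\item $\tq=q$ on a subset of $\omega$ of positive measure.
\end{enumerate}
\end{theorem}

\begin{proof}
After normalization we have a chain with $v_1=\varphi p$ in $\omega$. We use nothing else. Note that $\varphi\ne0$ almost everywhere in $\omega$.

(i) Apply Lemma \ref{key} to the constant sequence, with $e=0$ and $r_n=1/n$. It gives $p=0$ near $x_0$. Thus the open set $Z$ of points of $\omega$ near which $p$ vanishes is not empty. Let $x\in\omega\cap\overline Z$. Inequality \eqref{hardy} holds on a ball in $\omega$ centred at $x$, and hence with the same constant on all balls contained in it. So Lemma \ref{key} applies with one and the same $R$ at all points of $Z$ close to $x$. Therefore $x\in Z$, and connectedness gives $Z=\omega$.

(ii) Let $Z'=\{x\in\omega:p(x)=0\}$. The $v_k$ lie in $H^2_{\rm loc}(\Omega)$, and the Laplacian of such a function vanishes almost everywhere on its zero set. By \eqref{chain} and induction, all $v_k$ with $k\ge1$ vanish almost everywhere on $Z'$.

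Choose a density point $x_0$ of $Z'$ with $\varphi(x_0)\ne0$, and put $f_k(r)=\|v_k\|_{L^2(B_r)}$. The H\"older and Sobolev--Poincar\'e inequalities give $f_k(r)\le o(1)\,r\|\nabla v_k\|_{L^2(B_r)}$ as $r\to0$. Caccioppoli's inequality and $p=v_1/\varphi$ then give
\[
f_k(r)\le o(1)f_k(2r)+C_kr^2(f_1+f_k+f_{k+1})(2r).
\]
If all $f_k$ are $O(r^s)$, iteration over dyadic radii shows that all of them are $O(r^{s+2})$. Hence $f_1$ vanishes to infinite order, and (i) applies.
\end{proof}

\subsection{Flatness at a singular point.}

We say that $\varphi$ \emph{has a Taylor expansion} at $x_0\in\overline\Omega$ if for every $N$ there is a polynomial $P$ with $\varphi-P=O(|x-x_0|^N)$ in $\Omega$.

\begin{assumption}\label{as2}
There is a point $x_0$ for which one of the following holds.
\begin{enumerate}[(A)]
\item $x_0$ is an edge point with $\alpha/\pi\notin\mathbb Q$. The source $F$ is smooth up to the boundary near $\{x_0\}\times[0,T]$, and $b(x_0,T)\ne0$.
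\item $x_0$ is an edge point at which $\varphi$ has no Taylor expansion. The inputs $F$ and $b$ are as in (A).
\item $x_0\in\Omega$, and near $x_0$ we have $F(x,t)=f(x)\mathbf 1_D(x)+F_*(x,t)$. Here $f$ and $F_*$ are smooth, $f(x_0)\ne0$, and $D$ is one side of a smooth hypersurface through $x_0$.
\end{enumerate}
\end{assumption}

These conditions involve only the domain, the inputs and the measurement.

\begin{proposition}\label{flat}
Let $q\in C^\infty(\overline\Omega)$, let Assumptions \ref{as1} and \ref{as2} hold, and let $r_0>0$. There is $\kappa>0$ with the following property. For all $N\in\mathbb N$ and $\gamma\in(0,1)$ there is $m$, and for each $M_1>0$ there are then $C,r_1>0$, such that
\begin{equation}\label{flatest}
\sup_{B_r}|q-\tq|\le Cr^{-\kappa}(r^N+\delta_0^\gamma),\qquad0<r\le r_1,\qquad\delta_0:=\|\tu(\cdot,T)-\varphi\|_{L^2(B_{r_0})},
\end{equation}
whenever $\tq\in C^\infty(\overline\Omega)$ and $\|\tq\|_{C^m}+\|\tu_0\|_{L^\infty}\le M_1$.
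\end{proposition}

\begin{proof}
In each case we specify below a number $\sigma\ge0$ which depends only on $u$. Put $K=N+\lceil\sigma\rceil+2$. The argument uses finitely many derivatives of $\tq$, their number depending only on $N$, $\gamma$ and $\sigma$. This fixes $m$.

Let $Q_r$ be the Taylor polynomial of degree $N$ of $p^r$ at $0$, and let $|Q_r|$ be the Euclidean norm of its coefficients. On bounded sets, $p^r-Q_r$ and its derivatives of order at most $2K$ are $O(r^{N+1})$. Put
\[
\varepsilon=r^N+r^{-2-d/2}\delta_0^\gamma .
\]
It suffices to prove $|Q_r|\le Cr^{-\sigma}\varepsilon$ for small $r$, since we can then take $\kappa=\sigma+2+d/2$. If this fails, there are radii $r\to0$ and admissible pairs $(\tq,\tu_0)$ along which
\begin{equation}\label{contra}
\varepsilon=o(r^\sigma|Q_r|),\qquad Q_r/|Q_r|\to Q\ne0 .
\end{equation}
We show that $Q=0$. We use repeatedly that a limit of polynomials of bounded degree is a polynomial.

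\emph{Step 1: identities on the faces, in cases (A) and (B).}
Fix closed half-balls $Y_1,Y_2\subset\overline W\setminus E$ whose flat parts $\Gamma_1,\Gamma_2$ lie on the faces $\vartheta=0$ and $\vartheta=\alpha$. Put $L_r=\Delta-r^2\tq^{\,r}$. Iterating \eqref{recv} and scaling, we get
\[
r^{2k-2}v_k^r=r^{-2}L_r^kv_0^r+\sum_{j<k}L_r^{k-1-j}(p^r\,r^{2j}\varphi_j^r).
\]
The left side vanishes on the faces. We have $\|v_0^r\|_{L^2(Y_i)}\le r^{-d/2}\delta_0$. Lemma \ref{edge}(i), applied to $u$ and to $\tu$, bounds $v_0^r$ in any prescribed $C^{m'}(Y_i)$ if $m$ is large enough. Interpolation gives $\|v_0^r\|_{C^{2K}(Y_i)}\le Cr^{-d/2}\delta_0^\gamma$. Hence
\begin{equation}\label{faces}
\sum_{j<k}L_r^{k-1-j}(Q_r\,r^{2j}\varphi_j^r)=O(\varepsilon)\quad\text{on }\Gamma_1\cup\Gamma_2,\qquad1\le k\le K .
\end{equation}
Divide by $|Q_r|$ and pass to the limit. Since $\varphi^r\to b(x_0,T)\ne0$ in $\mathcal X$, we find $\Delta^{k-1}Q=0$ on $\Gamma_1\cup\Gamma_2$ for $k\le K$. This holds for all $k$, as $\deg Q\le N$. By induction, all normal derivatives of $Q$ of even order vanish on the faces. Thus $Q$ is odd under reflection in each of the two hyperplanes containing them.

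\emph{Step 2: case (A), with $\sigma=0$.}
The product of the two reflections is the rotation by $2\alpha$ about $E$. Its powers are dense among the rotations about $E$. So $Q$ is invariant under all of these rotations. Since $Q$ vanishes on a face, $Q=0$.

\emph{Step 3: the leading singular profile in case (B).}
By hypothesis, some $U_{0,\mu}$ is not a polynomial. Put
\[
\sigma=\min\{\mu+2j:\ U_{j,\mu}\text{ is not a polynomial}\}.
\]
Then $\sigma>0$, because each $U_{j,0}$ is constant. Set $U_{j,\mu}=0$ for $\mu\notin\Lambda$, and write
\[
r^{2j}U_{j,\sigma-2j}(rx)=r^\sigma\sum_l(\log r)^lS_{j,l}(x).
\]
Let $l$ be the largest index for which some $S_{j,l}$ is not a polynomial. Put $S_j=S_{j,l}$ and $\lambda=r^\sigma(\log r)^l$. The $S_j$ are finite sums of terms \eqref{terms}, with the same restriction on $\nu=0$, and $S_j=0$ for $2j>\sigma$. Lemma \ref{edge}(ii) gives
\begin{equation}\label{blow}
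r^{2j}\varphi_j^r=\Pi_{j,r}+\lambda\big(S_j+o(1)\big)\quad\text{in }\mathcal X,
\end{equation}
where the $\Pi_{j,r}$ are polynomials of degree at most $\sigma$ with bounded coefficients.

Write $\equiv$ for equality modulo polynomials. Insert \eqref{blow} into the scaled form of \eqref{recu} and into the boundary condition. Replace $q,F_j,b_j$ by Taylor polynomials of degree greater than $\sigma$, divide by $\lambda$, and let $r\to0$. We obtain
\begin{equation}\label{Sj}
\Delta S_j\equiv S_{j+1}\ \text{ in }W,\qquad S_j\equiv0\ \text{ on }\Gamma_1 .
\end{equation}

Use coordinates $(x',y)$ in which $\Gamma_1\subset\{y=0\}$, and put $g_j=\partial_yS_j|_{\Gamma_1}$. We claim that some $g_j$ is not a polynomial. Otherwise we argue by downward induction on $j$. If $S_{j+1}$ is a polynomial, then $S_j$ has a polynomial Laplacian and polynomial Cauchy data on $\Gamma_1$. This Cauchy problem has a polynomial solution, which equals $S_j$ by uniqueness for harmonic functions. So all $S_j$ would be polynomials, contrary to the choice of $l$.

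Let $J\le\sigma/2$ be the least index with $g_J\not\equiv0$. By \eqref{Sj} we have $\partial_y^2S_j\equiv S_{j+1}-\Delta_{x'}S_j$. Iterating this, we find on $\Gamma_1$
\begin{equation}\label{normal}
\partial_y^iS_j\equiv0\ \text{ if }i+2j\le2J,\qquad\partial_y^iS_j\equiv g_J\ \text{ if }i+2j=2J+1 .
\end{equation}

\emph{Step 4: conclusion in case (B).}
Write $Q=y^na(x')+O(y^{n+1})$ with a polynomial $a\ne0$. By Step 1, $n$ is odd. Define $k$ by $2(k-1)=n+2J+1$, so that $k\le K$, and put
\[
V=\sum_{j<k}\Delta^{k-1-j}(QS_j)\Big|_{\Gamma_1}.
\]
Insert \eqref{blow} into \eqref{faces}, and replace $\tq$ by its Taylor polynomial of degree $N$, at the cost of an error $O(\varepsilon)$. The $\Pi_{j,r}$ then contribute a polynomial of bounded degree. The rest is $\lambda|Q_r|(V+o(1))$. Since $|\lambda|\ge r^\sigma$ for small $r$, \eqref{contra} shows that $V$ is a polynomial.

We now compute $V$ by Leibniz's rule. A nonzero term has at least $n$ normal derivatives on $Q$. It therefore involves $\partial_y^iS_j$, or a tangential derivative of it, with $i+2j\le2J+1$. Equality occurs only when all derivatives are normal and exactly $n$ of them fall on $Q$. By \eqref{normal},
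\[
V\equiv n!\sum_{j=0}^J\binom{n+2(J-j)+1}{n}\,a\,g_J .
\]
The numerical factor is positive, so $ag_J$ is a polynomial.

On $\Gamma_1$ the coordinates are $x'=(\varrho,z)$, and $g_J$ is a linear combination of functions $z^\beta\varrho^{\nu-1}(\log\varrho)^i$ with $\nu>0$. Let $g$ be the part of $g_J$ with $\nu\notin\mathbb N$ or $i>0$. Then $g_J-g$ is a polynomial, and hence so is $ag$. But $ag$ consists of terms with a nonintegral exponent or a logarithm, so $ag=0$ by linear independence. Thus $g=0$, which contradicts $g_J\not\equiv0$.

\emph{Step 5: case (C), with $\sigma=2$.}
For $k\ge1$ the functions $F_k$ are smooth near $x_0$. Apply interior estimates to the equations \eqref{recu} with $k\ge1$, for both $u$ and $\tu$. They show that $\varphi_1$ is smooth, and that $v_1$ is bounded in $C^{N+1}$, near $x_0$. Now $p\varphi=v_1-Lv_0$, and $\delta_0$ is bounded. Hence, in $H^{-2}$ of the unit ball,
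\begin{equation}\label{caseC}
Q_r\varphi^r=(\text{a polynomial of degree at most }N)+O(\varepsilon).
\end{equation}
Let $y$ be the signed distance to $\partial D$, positive in $D$, and put $\mathbf n=\nabla y(0)$. By \eqref{recu}, the function $\varphi+fy_+^2/2$ has a Lipschitz Laplacian near $0$, so it is $C^2$. Therefore
\[
\varphi^r=\Pi_r-r^2\big(\tfrac12f(0)(\mathbf n\cdot x)_+^2+o(1)\big)
\]
uniformly on the unit ball, with $\Pi_r$ a quadratic polynomial. By \eqref{contra} and \eqref{caseC}, $Q\,(\mathbf n\cdot x)_+^2$ is a polynomial on the ball. It vanishes on a half-ball, so $Q=0$.
\end{proof}

\subsection{Uniqueness theorem.}

\begin{theorem}\label{unique}
Let $q,\tq\in C^\infty(\overline\Omega)$ and $u_0,\tu_0\in L^\infty(\Omega)$, and let Assumptions \ref{as1} and \ref{as2} hold. Let $\omega\subset\Omega$ be a connected open set which contains $B_{r_0}$ for some $r_0>0$, and on which $|\varphi|+|\nabla\varphi|>0$. If $\tu(\cdot,T)=\varphi$ in $\omega$, then $\tq=q$ in $\omega$. If moreover $\omega$ is dense in $\Omega$, then
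\[
\tq=q\quad\text{and}\quad\tu_0=u_0\quad\text{in }\Omega .
\]
\end{theorem}

\begin{proof}
Proposition \ref{flat} with $\delta_0=0$ gives $\sup_{B_r}|q-\tq|=O(r^{N-\kappa})$ for every $N$. Theorem \ref{rigid}(i) then gives $\tq=q$ in $\omega$. If $\omega$ is dense, then $p=0$ and $v(\cdot,T)=0$ in $\Omega$ by continuity. So $e^{-TH}(\tu_0-u_0)=0$, and $e^{-TH}$ is injective.
\end{proof}

\section{Generalization error estimates.}\label{sec4}

In this section $u_0$ is known and $\varphi$ has no zero in $\overline\Omega$. By the strong maximum principle, the latter holds if $F\ge0$, $u_0\ge0$ and $b>0$. We fix a number $M$ which bounds $|q|$ and $|u_0|$.

\subsection{Conditional stability.}

\begin{proposition}\label{doubling}
Let Assumption \ref{as1} hold, let $\varphi$ have no zero in $\overline\Omega$, and let $x_0$ be an interior point or an edge point. There is $N_0$ such that, for all $\|\tq\|_{L^\infty}\le M$ and $p\in L^2(\Omega)$, the solution of \eqref{lin} with $v(\cdot,0)=0$ satisfies
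\[
\|p\|\le r^{-N_0}\big(\|\Delta v_0\|+\|p\|_{L^2(B_r)}\big),\qquad0<r\le1/2 .
\]
\end{proposition}

\begin{proof}
Otherwise, for every $n$ there are $\tq$, $p$ and $s_n\le1/2$ with
\[
\|p\|=1,\qquad\|\Delta v_0\|+\|p\|_{L^2(B_{s_n})}\le s_n^{n^2}.
\]
Put $r_n=s_n^n/4$ and $e=-Lv_0/\varphi$. Then $v_1=\varphi(p-e)$, and $\|e\|\le C\|\Delta v_0\|$ by Poincar\'e's inequality. So the hypotheses of Lemma \ref{key} hold, and $v_1\to0$ in $L^2$ near $x_0$.

Along a subsequence, $\tq$ converges weak-$*$ in $L^\infty$, and every $v_k$ converges weakly in $H_0^1$ and strongly in $L^2$. Hence $p=v_1/\varphi+e$ converges strongly in $L^2$. The limit is a chain with $v_1=\varphi p$, $\|p\|=1$ and $p=0$ near $x_0$. The proof of Theorem \ref{rigid}(i), with $\omega=\Omega$, gives $p=0$. This is a contradiction.
\end{proof}

\begin{theorem}\label{stab}
Let $q\in C^\infty(\overline\Omega)$, let Assumptions \ref{as1} and \ref{as2} hold, and let $\varphi$ have no zero in $\overline\Omega$. For every $\gamma\in(0,1)$ there is an integer $m$ with the following property. For each $M_1>0$ there is $C$ such that
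\[
\|\tq-q\|_{L^2(\Omega)}\le C\|\tu(\cdot,T)-\varphi\|_{L^2(\Omega)}^\gamma
\]
whenever $\tq\in C^\infty(\overline\Omega)$, $\|\tq\|_{L^\infty}\le M$, $\|\tq\|_{C^m}\le M_1$ and $\tu_0=u_0$. Both $m$ and $C$ may depend on $q$, $u_0$, $M$, $\Omega$, $T$ and the inputs.
\end{theorem}

\begin{proof}
Put $\epsilon=\|p\|$ and $\delta_0=\|v_0\|$. Both are bounded, and we may assume $\epsilon>0$. Let $\gamma'\in(0,1)$ and $N\in\mathbb N$ be chosen later.

We first estimate $f:=\Delta v_0=v_1-p\varphi+\tq v_0$. For $m$ large, Lemma \ref{time} and interpolation give
\[
\|f\|_{H^1}\le C\|p\|_{C^1}\le C\epsilon^{\gamma'}.
\]
For $h>0$, cut $f$ off within distance $2h$ of $\partial\Omega$ and mollify it at scale $h$. Since $\Omega$ is Lipschitz, this produces $f_h\in C_c^\infty(\Omega)$ with
\[
\|f-f_h\|\le Ch^{1/2}\|f\|_{H^1},\qquad\|\Delta f_h\|\le Ch^{-2}\|f\| .
\]
From $\|f\|^2=(f,f-f_h)+(v_0,\Delta f_h)$ we get $\|f\|\le C(h^{1/2}\|f\|_{H^1}+h^{-2}\delta_0)$. Optimizing in $h$ gives
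\[
\|\Delta v_0\|\le C\delta_0^{1/5}\epsilon^{4\gamma'/5}.
\]

Combine this with Propositions \ref{doubling} and \ref{flat}. For all sufficiently small $r$,
\[
\epsilon\le Cr^{-N_0-\kappa}\big(\delta_0^{1/5}\epsilon^{4\gamma'/5}+\delta_0^{\gamma'}+r^N\big).
\]
Here $N_0$ and $\kappa$ do not depend on $N$, $\gamma'$ or $M_1$. Let $N$ be so large that $s:=2(N_0+\kappa)/N<1$, and take $r=c\,\epsilon^{2/N}$. The last term becomes $Cc^{N-N_0-\kappa}\epsilon^{2-s}$, which is at most $\epsilon/2$ for small $c$. Thus
\[
\epsilon^{1+s}\le C\big(\delta_0^{1/5}\epsilon^{4\gamma'/5}+\delta_0^{\gamma'}\big),
\]
and therefore
\[
\epsilon\le C\big(\delta_0^{1/(5+5s-4\gamma')}+\delta_0^{\gamma'/(1+s)}\big).
\]
Both exponents exceed $\gamma$ if $\gamma'$ is close to $1$ and $N$ is large.
\end{proof}

\subsection{Loss function and the error estimate.}

Let $u_\theta(x,t)$ and $q_\eta(x)$ be neural networks with a smooth activation function, such as $\tanh$. Let the noisy data satisfy $\|\varphi^\delta-\varphi\|_{L^2(\Omega)}\le\delta$. Define the residuals
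\begin{align*}
\mathcal R_{int}&=(\partial_t-\Delta+q_\eta)u_\theta-F,&\mathcal R_{sb}&=(u_\theta-b)|_{\partial\Omega\times(0,T)},\\
\mathcal R_{tb}&=u_\theta(\cdot,0)-u_0,&\mathcal R_d&=u_\theta(\cdot,T)-\varphi^\delta,
\end{align*}
and the loss
\[
J(\theta,\eta)=\|\mathcal R_d\|^2_{L^2(\Omega)}+\|\mathcal R_{int}\|^2_{L^2(\Omega_T)}+\|\mathcal R_{tb}\|^2_{L^2(\Omega)}+\|\mathcal R_{sb}\|^2_{H^1(0,T;L^2(\partial\Omega))}.
\]
The data are neither mollified nor differentiated.

\begin{theorem}\label{gen}
Under the hypotheses of Theorem \ref{stab}, let $\gamma\in(0,1)$ and let $m$ be the integer given there. If $\|q_\eta\|_{L^\infty}\le M$, $\|q_\eta\|_{C^m}\le M_1$ and $J(\theta,\eta)^{1/2}+\delta\le1$, then
\[
\|q_\eta-q\|_{L^2(\Omega)}+\|u_\theta-u\|_{C([0,T];L^2(\Omega))}\le C\big(J(\theta,\eta)^{1/2}+\delta\big)^\gamma .
\]
The constant depends on the networks only through $M$ and $M_1$.
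\end{theorem}

\begin{proof}
Let $\tu$ solve \eqref{model} with the potential $q_\eta$, and let $h(\cdot,t)$ be the harmonic extension of $\mathcal R_{sb}(\cdot,t)$. On a bounded Lipschitz domain, harmonic extension is bounded from $L^2(\partial\Omega)$ to $L^2(\Omega)$ \cite{Dahlberg,JK}. Hence $\|h\|_{H^1(0,T;L^2(\Omega))}\le CJ^{1/2}$.

The function $u_\theta-\tu-h$ has zero boundary values. It solves the equation with potential $q_\eta$, source $\mathcal R_{int}-(\partial_t+q_\eta)h$ and initial value $\mathcal R_{tb}-h(\cdot,0)$. The energy estimate gives
\[
\|u_\theta-\tu\|_{C([0,T];L^2(\Omega))}\le CJ^{1/2}.
\]
Thus $\|\tu(\cdot,T)-\varphi\|\le C(J^{1/2}+\delta)$, and Theorem \ref{stab} bounds $\|q_\eta-q\|$. Finally, \eqref{lin} gives $\|\tu-u\|_{C([0,T];L^2(\Omega))}\le C\|q_\eta-q\|$.
\end{proof}

For an empirical loss one adds the quadrature error to $J$, as in \cite{MM,ZZ}. The noise term in \cite{ZZ} is $\delta^{1/3}$. The larger exponent here comes from the stronger smoothness bound on the potentials.

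\section{Examples.}\label{sec5}

\paragraph{Example 1 (squares and cubes).}
Let $x_0$ be an edge point with $\alpha=\pi/2$. Let $q$ and $F$ be smooth and $b(x_0,T)\ne0$. Then (B) holds whenever
\begin{equation}\label{incomp}
(\partial_t-\Delta+q)b-F\ne0\quad\text{at }(x_0,T).
\end{equation}
Indeed, suppose that $\varphi-P=O(|x|^3)$ for a polynomial $P$. Each coordinate direction is tangent to a face, so $\Delta P(0)=\Delta b(0,T)$. By \eqref{recu}, $\Delta\varphi$ is continuous up to $0$, where its value is $(\partial_tb+qb-F)(0,T)$. Since $r^{-2}(\varphi-P)^r\to0$ uniformly on bounded sets, this value equals $\Delta P(0)$. That contradicts \eqref{incomp}.

In particular, take $\Omega=(0,1)^d$, $F=0$, $b=1$ and $u_0\ge0$. Then $\varphi>0$, and \eqref{incomp} reads $q(x_0)\ne0$. So if $q\in C^\infty(\overline\Omega)$ does not vanish identically on the edges, one final state determines $(q,u_0)$ within $C^\infty(\overline\Omega)\times L^\infty(\Omega)$, for every $T>0$.

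\paragraph{Example 2 (polygons).}
Let $\Omega$ be a polygon. Suppose that the inputs are smooth and satisfy Assumption \ref{as1}, that $b(\cdot,T)\ne0$ at the vertices, and that $|\varphi|+|\nabla\varphi|>0$ in $\Omega$. If two different smooth potentials produce $\varphi$, then \emph{every angle is a rational multiple of $\pi$, and $\varphi\in C^\infty(\overline\Omega)$}.

Indeed, by Theorem \ref{unique} the angles are rational multiples of $\pi$ and $\varphi$ has a Taylor expansion at each vertex. If $\varphi-P=O(|x|^{2N})$, then Lemma \ref{edge}(i) and interpolation give $(\varphi-P)^r=O(r^N)$ in $\mathcal X$. So the derivatives of $\varphi$ of order at most $N$ are bounded near the vertex, for every $N$.

\paragraph{Example 3 (failure of uniqueness).}
For $\lambda>0$ put
\[
h(t)=e^{\lambda(T-t)}(2t/T-1),\qquad a(t)=\int_0^te^{-\lambda(t-s)}h(s)\,ds .
\]
Then $a'+\lambda a=h$, $a(0)=a(T)=0$ and $h(T)=1$. Take $b=h$ and $u_0=\tu_0=h(0)$.

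(a) Let $\psi$ be a Dirichlet eigenfunction with $-\Delta\psi=\lambda\psi$, and let $F=h'+\psi h$. The pairs
\[
(q,u)=(\psi,\ h),\qquad(\tq,\tu)=(0,\ h+a\psi)
\]
both solve \eqref{model}, with final state $1$. On a smooth domain or a cube, $\psi\in C^\infty(\overline\Omega)$. Thus Assumption \ref{as2} cannot be omitted, even if $u_0$ is known. A right angle alone is not enough.

(b) Let $\Omega$ be any bounded Lipschitz domain, and let $\lambda$ exceed its first Dirichlet eigenvalue. The problem $-\Delta\psi+\psi^2=\lambda\psi$, $\psi|_{\partial\Omega}=0$, has a positive solution $\psi\in C(\overline\Omega)\cap C^\infty(\Omega)$. It lies between a small multiple of the first eigenfunction, which is a subsolution, and the supersolution $\lambda$. With $F=h'$, the pairs
\[
(q,u)=(0,\ h),\qquad(\tq,\tu)=(\psi,\ h-a\psi)
\]
both solve \eqref{model}, with final state $1$. So in case (A), smoothness of the potentials up to the boundary cannot be replaced by interior smoothness.

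\section{Concluding remarks.}

For inputs satisfying Assumption \ref{as1} and final states without degenerate zeros, one point as in Assumption \ref{as2} makes the final state determine a smooth potential and the initial state. The monotonicity in time required by the maximum principle approach is not needed. With a known initial state, a final state without zeros and a priori smoothness bounds, the reconstruction is stable with any H\"older exponent below one.

The constants in Section \ref{sec4} come from compactness arguments and are not explicit. Theorem \ref{gen} bounds the error by the loss and says nothing about the convergence of training. The manufactured solutions in the experiments of \cite{ZZ} are smooth up to the corners, so they do not fall under (B); the cooling experiment of Example 1 does. We have not treated curved edges, or edges on which the boundary input vanishes.

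\end{document}
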